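# Locating the Computational Threshold of Stationary Subspace Analysis under Random Covariance Shifts

Claude

*Autonomous unpublished manuscript*

## Abstract

Stationary subspace analysis looks for linear features whose distribution is the same in every environment. About $2d/r$ generic Gaussian environments determine an $r$-dimensional invariant subspace of $\mathbb R^d$. However, existing efficient methods with guarantees either need order $d^2$ environments or restrict how invariant and non-invariant features are correlated. We determine how many environments efficient recovery takes when the covariance shifts are random and $r/d$ is small. The answer is $d^2/(4r^2)$, including the constant. Above this number, a polynomial-time algorithm recovers the subspace with error exponentially small in $d/r$. Below it, every polynomial estimator of degree up to $c\sqrt r$ has nearly trivial risk, even with exact covariances. In the low-degree model of computation, efficient recovery therefore needs quadratically more environments than identification.

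## 1 Introduction

Many learning problems ask for a representation that does not change from one population to another. The populations may be epochs of a time series (von Bünau et al. 2009), training domains (Chen et al. 2022), or demographic groups. For Gaussian populations and linear features, the requirement is that means and covariances agree after projection. Matching means is a linear problem. Matching covariances is a system of quadratic equations, usually attacked by nonconvex optimization without a guarantee.

The number of environments that makes the solution unique is known (Király and Larsen 2013). The number that makes it *computable* has remained open, with a gap between order $d/r$ and order $d^2$. This number cannot be offset by collecting more data within each environment, since the gap is already present at the population level.

### 1.1 Main Contributions

We close this gap for random covariance shifts, with low-degree polynomials as the model of computation for the lower bound.

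- With at most $(1-\varepsilon)d^2/(4r^2)$ environments, no polynomial of degree $c\sqrt r$ explains more than an $O(r/d)$ fraction of the invariant projector (Theorem 4).
- With at least $(1+\varepsilon)d^2/(4r^2)$ environments, a polynomial-time algorithm recovers the projector with relative error $e^{-cd/r}$ (Theorem 5).
- We bound the low-degree risk by cumulants of traces of $r\times r$ Gaussian matrices (Proposition 7). This handles a model in which the hidden constraint is exact and the hidden rank is large.

The appendices contain all proofs.

### 1.2 Related Work

Stationary subspace analysis is due to von Bünau et al. (2009). Király et al. (2012) recast it algebraically and give an algorithm for order $d^2$ environments. Király and Larsen (2013) settle generic identifiability, without an efficient algorithm.

Hara et al. (2010) reduce the problem to an eigendecomposition when the covariance between invariant and non-invariant features is constant. The domain generalization guarantees of Chen et al. (2022) and Wang et al. (2022) hold in models with the same property.

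Our lower bound uses the framework of Schramm and Wein (2022), including their idea of combining Jensen's inequality with cumulants. Sohn and Wein (2025) obtain sharp constants in that framework for other planted models. Invariant theory is applied to low-degree estimation by Kunisky, Moore and Wein (2024) and by Semerjian (2024). Our algorithm adapts the self-avoiding sums of Hopkins and Steurer (2017).

Hsieh and Kothari (2022) study the related task of refuting random quadratic systems in one unknown vector. Over finite fields, finding a subspace on which given quadratic forms vanish is the key-recovery problem for Oil and Vinegar signatures (Kipnis, Patarin and Goubin 1999).

To our knowledge, no earlier work gives a computational lower bound for stationary subspace analysis or identifies its threshold.

| | Environments | Varying cross-covariance | Polynomial time | Matching computational bound |
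|---|---|:-:|:-:|:-:|
| Király and Larsen (2013) | about $2d/r$ | ✓ | | |
| Király et al. (2012) | about $d^2/2$ | ✓ | ✓ | |
| Hara et al. (2010) | few | | ✓ | |
| This paper | $(1+\varepsilon)\,d^2/(4r^2)$ | ✓ | ✓ | ✓ |

*Table 1: Recovery guarantees. The last column refers to low-degree polynomials.*

### 1.3 Outline of the Paper

Section 2 defines the model, and Section 3 reviews what existing arguments give in it. Section 4 states the threshold. Section 5 presents the decomposition behind the lower bound, and Section 6 the algorithm.

## 2 Problem Formulation

There is a reference environment $\mathcal N(0,\Sigma_0)$ on $\mathbb R^d$, and there are $m$ further environments $\mathcal N(0,\Sigma_s)$. We take the means to be equal, since mean differences can be removed by a linear projection. After whitening,
$$\Sigma_0=I,\qquad \Sigma_s=I+\tau Y_s ,$$
where $\tau$ is a known scale.

Let $V$ be a subspace of known dimension $r$, with orthogonal projector $P$. The features in $V$ have the same law in all environments exactly when $PY_sP=0$ for every $s$. We let the shifts be random subject to this constraint.

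Write $\mathrm{GOE}(d)$ for the law of a centered symmetric Gaussian matrix with
$$\mathbb E\,G_{ab}G_{a'b'}=\delta_{aa'}\delta_{bb'}+\delta_{ab'}\delta_{ba'}.\tag{1}$$

**Assumption 1.** *The subspace $V$ is uniformly distributed, and $Y_s=G_s-PG_sP$, where $G_1,\dots,G_m$ are independent $\mathrm{GOE}(d)$ matrices, independent of $V$.*

Any $\tau\le 1/(10\sqrt d)$ makes all the $\Sigma_s$ positive definite with probability at least $1-2me^{-d}$. The learner sees $Y=(Y_1,\dots,Y_m)$ exactly, so $\tau$ plays no further role. The relevant parameter is
$$\lambda=mr^2/d^2 .$$

### 2.1 Measuring Risk

The risk of a matrix-valued estimator $f$ is
$$\mathcal R(f)=\frac1r\,\mathbb E\|f(Y)-P\|_F^2 .$$
The best estimator that ignores the data is $(r/d)I$. Its risk is $1-r/d$.

### 2.2 Measuring Computation

**Definition 2 (Degree-$D$ estimator).** *An estimator has degree $D$ if each of its entries is a polynomial of degree at most $D$ in the entries of $Y$.*

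Failure at degrees well above $\log d$ is standard evidence of average-case hardness (Schramm and Wein 2022). It is an unconditional statement about this class of estimators. It does not exclude every polynomial-time algorithm.

## 3 Limitations of Existing Guarantees

**Identifying the Subspace.****A d**imension count shows that few environments determine $V$.

**Lemma 3 (Adapted from Király and Larsen 2013).** *If $m\ge 2d/r$, then almost surely $V$ is the only $r$-dimensional subspace on which all the quadratic forms $Y_s$ vanish.*

**Computing the Subspace.** If $m\ge\frac12\big(d(d+1)-r(r+1)\big)$, the $Y_s$ span all forms that vanish on $V$. The orthogonal complement of their span consists of the symmetric matrices with range in $V$, so linear algebra suffices. If instead the cross-covariance is constant, then $Y_sP=0$ and $V$ is read from a common kernel. Assumption 1 provides no such kernel.

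**Limitations of Testing Arguments.** Low-degree lower bounds often show that a model cannot be distinguished from pure noise. Here $\sum_s\|Y_s\|_F^2$ already distinguishes them when $m\gg d^2/r^4$. The recovery threshold must therefore be found by studying estimation directly.

## 4 A Sharp Threshold for Efficient Recovery

### 4.1 Below the Threshold

**Theorem 4 (Low-Degree Lower Bound).** *For every $\varepsilon\in(0,1)$ there is $c>0$ with the following property. If*
$$r\le cd,\qquad m\le(1-\varepsilon)\frac{d^2}{4r^2},\qquad 1\le D\le c\sqrt r,$$
*then every degree-$D$ estimator satisfies*
$$\mathcal R(f)\ge 1-\frac{3r}{\varepsilon d}.$$

### 4.2 Above the Threshold

**Theorem 5 (Efficient Recovery).** *For all $\varepsilon,\eta\in(0,1)$ there are $c>0$ and a polynomial-time algorithm with the following property. If*
$$r\le cd,\qquad m\ge(1+\varepsilon)\frac{d^2}{4r^2},$$
*then with probability at least $1-\eta$ the algorithm returns a rank-$r$ projector $\widehat P$ with*
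$$\frac1r\|\widehat P-P\|_F^2\le e^{-cd/r}.$$

Time counts real arithmetic operations and symmetric eigendecompositions. The exponent of the running time depends on $\varepsilon$ and $\eta$.

**Corollary 6 (Statistical–Computational Gap).** *Fix $a\in(0,1)$ and $\lambda>0$. Let $r=\lfloor d^a\rfloor$, $m=\lfloor\lambda d^2/r^2\rfloor$ and $d\to\infty$. The subspace is identifiable for every such $\lambda$.*

- *If $\lambda<1/4$, the smallest risk at degree $o(d^{a/2})$ tends to $1$.*
- *If $\lambda>1/4$, polynomial-time algorithms achieve risk below any fixed positive number.*

### 4.3 Interpreting the Threshold

Let $\mathrm{Cat}_k=\frac1{k+1}\binom{2k}k$. This is the number of noncrossing pairings of $2k$ points on a line.

**Perspective 1: Nesting the Shifts.** The matrix $Y_s^2$ is slightly smaller on $V$ than elsewhere, because one block of $Y_s$ is missing. The same deficit appears in $Y_s^2Y_t^2$, in $Y_sY_t^2Y_s$, and in every product whose letters are paired without crossings. At degree $2k$ there are $\mathrm{Cat}_k$ such patterns. They carry the same signal and nearly orthogonal noise. Their sum has squared correlation about $(r/d)\,\mathrm{Cat}_k\lambda^k$ with $P$, which grows exponentially in $k$ exactly when $\lambda>1/4$.

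**Perspective 2: A Hidden Independent Set.** If $V$ were spanned by coordinate vectors, the constraint would describe an independent set in a weighted graph. Bei et al. (2021) develop this analogy for alternating forms. The constant $1/4$ plays the role that $1/e$ plays for hidden cliques (Deshpande and Montanari 2015).

## 5 Decomposition of the Signal through Trace Cumulants

For a word $w=s_1\cdots s_n$ over $[m]$, write $w(A)=A_{s_1}\cdots A_{s_n}$. Let $X_1,\dots,X_m$ be independent $\mathrm{GOE}(r)$ matrices, and let $\kappa$ denote the joint cumulant. Put $S_0=1$, and for $k\ge1$ put
$$S_k=\frac1{r^2}\sum_{\ell\ge0}\ \sum_{(w_0,\dots,w_\ell)}\kappa\big(\operatorname{tr}w_0(X),\dots,\operatorname{tr}w_\ell(X)\big)^2 .$$
The inner sum runs over ordered tuples of nonempty words of total length $2k$.

**Proposition 7 (Cumulant Decomposition).** *If $N_D:=d-r-D>0$, then every degree-$D$ estimator satisfies*
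$$\mathcal R(f)\ge 1-\frac r{N_D}\sum_{0\le k\le D/2}\frac{S_k}{N_D^{2k}} .$$

The quantities $S_k$ involve only matrices of the size of the missing block. The next result bounds their growth.

**Proposition 8 (Growth of the Cumulants).** *For every $\theta\in(0,1/3]$ there is $c_\theta>0$ such that, whenever $m\ge1/c_\theta$ and $1\le k\le c_\theta\sqrt r$,*
$$S_k\le\big(4(1+\theta)^3mr^2\big)^k .$$

Theorem 4 follows by summing a geometric series.

## 6 Implementation and Estimation

**The Noncrossing Statistic.** Center each pair of entries as if no block were missing:
$$T^s(a,b;a',b')=(Y_s)_{ab}(Y_s)_{a'b'}-\delta_{aa'}\delta_{bb'}-\delta_{ab'}\delta_{ba'} .$$
Let $\pi$ range over the noncrossing pairings of $[2k]$, whose pairs we call arcs. Let $\mathbf s$ range over the assignments of *distinct* environments to the arcs of $\pi$. Define the symmetric matrix
$$M_{ab}=(-1)^k\sum_{\pi}\sum_{\mathbf s}\ \sum_{\substack{z_0,\dots,z_{2k}\in[d]\\ z_0=a,\ z_{2k}=b}}\ \prod_{\{p,q\}\in\pi}T^{\mathbf s(\{p,q\})}(z_{p-1},z_p;z_{q-1},z_q).\tag{2}$$
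For $k=1$ this is $m(d+1)I-\sum_sY_s^2$. Write $(m)_k=m(m-1)\cdots(m-k+1)$.

**Proposition 9 (Signal and Noise).** *Fix $k$, and suppose that $m\ge k$ and $1/4\le\lambda\le1$. Conditionally on $V$,*
$$\mathbb EM=(m)_k\,\mathrm{Cat}_k\,(r+1)^kP,$$
$$\mathbb E\|M\|_F^2\le\big(\mathrm{Cat}_k+C_k\sqrt{r/d}\big)\,m^kd^{2k+1},$$
$$\operatorname{Var}\operatorname{tr}(PM)\le C_k\,m^{2k}r^{2k+1}/d .$$

**The Refinement Map.** For a batch $\mathcal B$ of environments and a symmetric matrix $B$, let
$$R(B)=\operatorname{tr}(B)\,I+B-\frac1{|\mathcal B|}\sum_{s\in\mathcal B}Y_sBY_s .$$
To *refine* $B$ is to return the projector onto the top $r$ eigenvectors of $R(B)$.

**The Algorithm.** Set
$$m_1=\Big\lceil\frac{(1+\varepsilon/2)d^2}{4r^2}\Big\rceil,\qquad m_2=\Big\lfloor\frac{\varepsilon d^2}{32r^2}\Big\rfloor,\qquad m_3=\Big\lceil\frac{C_1d}r\Big\rceil .$$
The constants $k=k(\varepsilon,\eta)$ and $C_1$ are chosen in Appendix F. All batches are disjoint.

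1. **Amplify the Signal.** Compute $M$ from $m_1$ environments.
2. **Clip the Spectrum.** Let $B_0=\sqrt d\,M/\|M\|_F$. Obtain $B$ by clipping the eigenvalues of $B_0$ to $[0,d/r]$.
3. **Find an Initial Subspace.** Refine $B$ with $m_2$ environments.
4. **Reduce the Error.** Refine the current projector $\lfloor m_2/m_3\rfloor$ more times, with $m_3$ environments each time.

Direct evaluation of (2) takes $d^{O(k)}$ operations and dominates the cost.

## Conclusion

Under random covariance shifts, an invariant subspace is identifiable from $2d/r$ environments. Polynomial-time recovery succeeds above $d^2/(4r^2)$ environments, and low-degree estimation fails below this number. Hence a method for learning invariant features can be limited by the number of environments even when the solution is unique and the data are unlimited.

The results assume Gaussian shifts, exact covariances and a small ratio $r/d$. We do not prove hardness for arbitrary polynomial-time algorithms. An average-case reduction that does so remains to be found.

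---

## A Notation and Background

### A.1 Notation

We write $\|\cdot\|$ for the operator norm, $Q=I-P$, and $\mathrm i=\sqrt{-1}$. Constants $C$ are absolute, and constants $C_k$ depend only on $k$. Both may change from line to line. The numbered constants $C_1,C_2$ are fixed and absolute.

A map $f$ is *equivariant* if $f(OA_1O^\top,\dots,OA_mO^\top)=Of(A)O^\top$ for every orthogonal $O$. When analyzing an equivariant estimator, we may take $V$ to be the span of the first $r$ coordinates. Then $Y_s$ is a GOE matrix whose upper-left $r\times r$ block has been set to zero.

### A.2 Standard Facts

**(F1) Equivariant polynomials** (Procesi 1976). An equivariant polynomial map of degree at most $D$ on tuples of symmetric matrices is a linear combination of maps $w(A)\prod_j\operatorname{tr}w_j(A)$ with total word length at most $D$. The word $w$ may be empty.

**(F2) Wick's formula** (see Peccati and Taqqu 2011). The expectation of a product of centered jointly Gaussian variables is the sum, over pairings, of the products of covariances. The joint cumulant of several such products is the same sum, restricted to the pairings that connect all the products.

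**(F3) Hermite expansion.** Let $g$ have independent centered Gaussian coordinates with variances $\sigma_j^2$, and let $g'$ be an independent copy. For a polynomial $h$, we have $\mathbb Eh(a+g+\mathrm ig')=h(a)$. If $h$ is real and $\mathbb Eh(a+g)=\sum_\gamma\psi_\gamma a^\gamma$, then
$$\mathbb Eh(g)^2=\sum_\gamma\psi_\gamma^2\prod_j\gamma_j!\,\sigma_j^{2\gamma_j}.$$

**(F4) Norm of a GOE matrix** (Davidson and Szarek 2001). If $X\sim\mathrm{GOE}(n)$, then $\mathbb P(\|X\|>2\sqrt n+t)\le2e^{-t^2/4}$. Consequently, $\mathbb E\|X\|^{2k}\le(2\sqrt n+C\sqrt k)^{2k}$.

### A.3 A Concentration Lemma

**Lemma 10.** *Fix $V$, allowing $V=\{0\}$, and fix a symmetric matrix $B$. For $t\ge0$, with probability at least $1-2e^{-t}$,*
$$\Big\|\sum_{s=1}^{n}\big(Y_sBY_s-\mathbb EY_sBY_s\big)\Big\|\le C\Big(\sqrt{n(d+t)}\,\|B\|_F+(d+t)\|B\|\Big).$$
*Moreover, $\operatorname{Var}(u^\top Y_sBY_sv)\le8\|B\|_F^2$ for all unit vectors $u,v$.*

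*Proof.* For symmetric $A$, we have $\operatorname{Var}\langle G_s,A\rangle=2\|A\|_F^2$. The matrix $Y_s$ is an orthogonal projection of $G_s$ in the Frobenius inner product. Hence $Y_su$ is a centered Gaussian vector with covariance at most $2I$.

For fixed $u$, the Hanson–Wright inequality (Rudelson and Vershynin 2013) bounds the deviation of $\sum_s(Y_su)^\top B(Y_su)$ by $C(\sqrt{nx}\,\|B\|_F+x\|B\|)$, except with probability $2e^{-x}$. Take $x=t+d\log9$. A union bound over a $1/4$-net of the sphere, of size at most $9^d$, proves the first claim.

For the second claim, write $Y_su=L_1g$ and $Y_sv=L_2g$, with $g$ standard Gaussian and $\|L_j\|^2\le2$. The variance is at most $2\|L_1^\top BL_2\|_F^2\le8\|B\|_F^2$. ∎

## B Proof of Lemma 3

Fix $V$, and let $\mathcal L$ be the space of quadratic forms that vanish on it. The law of $Y$ has a density on $\mathcal L^m$.

For $j\ge1$, the $r$-dimensional subspaces $V'$ with $\dim(V\cap V')=r-j$ form a manifold of dimension $j(r-j)+j(d-r)=j(d-j)$, if there are any. In a basis adapted to $V$ and $V'$, one sees that vanishing on $V'$ imposes
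$$\binom{r+1}2-\binom{r-j+1}2=\frac{j(2r-j+1)}2>\frac{jr}2$$
independent linear conditions on $\mathcal L$.

Since $mjr/2\ge jd>j(d-j)$, the pairs $(V',Y)$ with all forms vanishing on $V'$ make up a manifold of dimension less than $\dim\mathcal L^m$. Its projection to $\mathcal L^m$ has measure zero. ∎

## C Proof of Proposition 7

The proof has four steps. We express the estimator through traces, integrate out part of the data, bound the norm of what remains, and apply Cauchy–Schwarz.

**Step 1: Reducing to a Trace Polynomial.** The model is orthogonally invariant and the risk is convex. Averaging $f$ over the orthogonal group therefore does not increase its risk. We may thus assume that $f$ is equivariant and that $V$ is the coordinate subspace. Put $N=d-r$.

Let $G'$ be a tuple of independent $\mathrm{GOE}(d)$ matrices, independent of $Y$. Define $\varphi(A)=\mathbb Ef(A+G')$. This map is equivariant of degree at most $D$, and (F3) gives $f(A)=\mathbb E\varphi(A+\mathrm iG')$.

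Call a nonempty word, taken up to rotation and reversal, a *necklace*. By (F1),
$$\varphi(A)=\sum_w w(A)\;p_w\big((\operatorname{tr}\nu(A))_\nu\big),$$
where each $p_w$ is a polynomial in formal variables $t_\nu$ indexed by necklaces.

**Step 2: Separating the Two Blocks.** Outside the upper-left block, the entries of $Y+\mathrm iG'$ have the form $g+\mathrm ig'$. They average out by (F3). The upper-left block is $\mathrm iX$, where $X$ is a tuple of $\mathrm{GOE}(r)$ matrices. Hence, for every tuple $A$ of symmetric $N\times N$ matrices,
$$\mathbb Ef\big(Y+(0\oplus A)\big)=\mathbb E\varphi(\mathrm iX\oplus A).\tag{3}$$

Set $\xi_\nu=\operatorname{tr}\nu(\mathrm iX)$, and define
$$q_w(t)=\mathbb Ep_w(t+\xi)=\sum_{\mathbf n}q_{w,\mathbf n}\,t^{\mathbf n},$$
where $\mathbf n$ ranges over multisets of necklaces. The coefficients are real because odd Gaussian moments vanish. They are zero unless the total length $|w|+|\mathbf n|$ is at most $D$.

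Traces add over direct sums, so the lower-right block of (3) is
$$\psi(A)=\sum_{w,\mathbf n}q_{w,\mathbf n}\,w(A)\prod_{\nu\in\mathbf n}\operatorname{tr}\nu(A).\tag{4}$$
The upper-left block of (3) at $A=0$ gives
$$\mathbb E\operatorname{tr}(Pf(Y))=\sum_w\mathbb E\big[\operatorname{tr}w(\mathrm iX)\,p_w(\xi)\big]=\sum_{w,\mathbf n}q_{w,\mathbf n}\,\kappa_{w,\mathbf n},\tag{5}$$
where $\kappa_{w,\mathbf n}=\kappa\big(\operatorname{tr}w(\mathrm iX),(\xi_\nu)_{\nu\in\mathbf n}\big)$.

By linearity, it suffices to check the last equality in (5) for a monomial $p_w$. It is then the moment–cumulant identity
$$\mathbb E\Big[\zeta\prod_{j\in J}\xi_j\Big]=\sum_{J'\subseteq J}\kappa\big(\zeta,(\xi_j)_{j\in J'}\big)\;\mathbb E\prod_{j\in J\setminus J'}\xi_j .$$

**Step 3: Bounding the Norm from Below.** Let $Y'$ be the tuple of lower-right blocks of $Y$. Let $h(Y')$ be the conditional expectation of the lower-right block of $f(Y)$ given $Y'$. By (3), $\mathbb Eh(A+Y')=\psi(A)$. All entries of $Y'$ have variance at least one. By Jensen's inequality and (F3), $\mathbb E\|f(Y)\|_F^2$ is therefore at least the sum of the squares of all monomial coefficients in all entries of $\psi$.

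Represent the term $(w,\mathbf n)$ of (4) by an edge-colored multigraph. It has one path, directed from the row index to the column index, and one cycle for each necklace. If $n=|w|+|\mathbf n|$, it has $n$ edges and $n+1$ vertices. Each labeling of the vertices by $[N]$ contributes one monomial to one entry of $\psi$.

Consider the $(N)_{n+1}$ injective labelings. Each gives a pair (entry, monomial) of degree $n$ involving $n+1$ distinct indices. This pair determines $(w,\mathbf n)$. It cannot arise from a non-injective labeling of any term, since a non-injective labeling of degree $n$ involves fewer indices. Its coefficient is therefore $q_{w,\mathbf n}$ times the number of injective labelings that produce it. A positive integer is at most its square, so
$$\mathbb E\|f(Y)\|_F^2\ge\sum_{w,\mathbf n}q_{w,\mathbf n}^2\,(N)_{|w|+|\mathbf n|+1}\ge\sum_{w,\mathbf n}q_{w,\mathbf n}^2\,N_D^{|w|+|\mathbf n|+1}.\tag{6}$$

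**Step 4: Combining the Bounds.** By (5), (6) and Cauchy–Schwarz,
$$\big(\mathbb E\operatorname{tr}(Pf)\big)^2\le\Gamma\cdot\mathbb E\|f\|_F^2,\qquad \Gamma=\sum_{|w|+|\mathbf n|\le D}\frac{\kappa_{w,\mathbf n}^2}{N_D^{|w|+|\mathbf n|+1}} .$$

If $w$ is empty, its trace is the constant $r$. In that case $\kappa_{w,\mathbf n}$ equals $r$ for empty $\mathbf n$ and zero otherwise. Cumulants of odd total length vanish. At even total length, replacing $\mathrm iX$ by $X$ changes only a sign. Passing from multisets of necklaces to ordered tuples of words can only increase the sum. Hence
$$\Gamma\le r^2\sum_{k\le D/2}\frac{S_k}{N_D^{2k+1}}.$$
Finally,
$$\mathbb E\|f-P\|_F^2=\mathbb E\|f\|_F^2-2\,\mathbb E\operatorname{tr}(Pf)+r\ge r-\Gamma .$$
Dividing by $r$ gives the proposition. ∎

## D Proofs of Proposition 8 and Theorem 4

### D.1 Sums over a Pairing

The next bound is of the type used by Haagerup and Thorbjørnsen (1999) and Buchholz (2001). A coloring $\mathbf s\in[m]^{2k}$ is *compatible* with a pairing $\pi$ of $[2k]$ if paired positions have equal colors.

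**Lemma 11.** *For symmetric matrices $A_1,\dots,A_m$ and any pairing $\pi$,*
$$\Big\|\sum_{\mathbf s\text{ compatible with }\pi}A_{s_1}\cdots A_{s_{2k}}\Big\|\le\Big\|\sum_sA_s^2\Big\|^k .$$

*Proof.* Let $Jx=\sum_sA_sx\otimes e_s$, so that $\|J\|^2=\|\sum_sA_s^2\|$. Read the word from right to left. At the first letter of a pair, apply $J$, which creates a tensor factor $\mathbb R^m$ for that pair. At its second letter, apply $J^\top$ to remove that factor. Act as the identity on all other tensor factors $\mathbb R^m$. The sum is then a product of $2k$ operators, each of norm $\|J\|$. ∎

### D.2 Proof of Proposition 8

Fix lengths $n_0,\dots,n_\ell\ge1$ with sum $2k$. A coloring $\mathbf s\in[m]^{2k}$ then specifies words $w_0,\dots,w_\ell$. Write $\kappa(\mathbf s)$ for the joint cumulant of their traces in dimension $r$.

**Step 1: Counting Free Indices.** A *gluing* $\sigma$ is a pairing of the $2k$ letters, together with a choice of one of the two terms of (1) for each pair. Let $v(\sigma)$ be the number of summation indices that it leaves free. By (F2),
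$$\kappa(\mathbf s)=\sum_{\sigma\text{ connected, compatible with }\mathbf s}r^{v(\sigma)} .$$

Perform the $k$ contractions one at a time. Contracting two letters of the same trace increases the number of traces by at most one. Contracting letters of different traces merges those traces. At the end, only empty traces remain, one for each free index. A connected gluing makes at least $\ell$ merges, so
$$v(\sigma)\le(\ell+1)+(k-\ell)-\ell=k+1-\ell .$$

**Step 2: Passing to a Smaller Dimension.** Let $\rho=\lfloor\sqrt{\theta r}\rfloor$. By taking $c_\theta$ small, we can make $k/\rho$, $1/\rho$ and $1/m$ as small as needed in terms of $\theta$.

Let $U_s$ and $U'_s$ be independent $\mathrm{GOE}(\rho)$ matrices, and put $\mu(\mathbf s)=\mathbb E\prod_j\operatorname{tr}w_j(U)$. This is the sum of $\rho^{v(\sigma)}$ over all compatible gluings. Step 1 gives
$$0\le\kappa(\mathbf s)\le(r/\rho)^{k+1-\ell}\mu(\mathbf s).\tag{7}$$

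Let $Z=\sum_sU_s\otimes U'_s$, a symmetric matrix of size $\rho^2$. For $n\le 2k$, Hölder's inequality gives $|\operatorname{tr}Z^n|\le\rho^2(\rho^{-2}\operatorname{tr}Z^{2k})^{n/2k}$. Therefore
$$\sum_{\mathbf s}\mu(\mathbf s)^2=\mathbb E\prod_{j=0}^\ell\operatorname{tr}Z^{n_j}\le\rho^{2\ell}\,\mathbb E\operatorname{tr}Z^{2k}.\tag{8}$$

**Step 3: Bounding the Tensor Sum.** Apply Wick's formula to $U$ alone:
$$\mathbb E\operatorname{tr}Z^{2k}=\sum_\pi a_\pi\;\mathbb E\operatorname{tr}\sum_{\mathbf s\text{ compatible with }\pi}U'_{s_1}\cdots U'_{s_{2k}} .$$
Here $a_\pi\ge0$ and $\sum_\pi a_\pi=\mathbb E\operatorname{tr}U_1^{2k}$. By Lemma 11,
$$\mathbb E\operatorname{tr}Z^{2k}\le\rho^2\;\mathbb E\|U_1\|^{2k}\;\mathbb E\Big\|\sum_s(U'_s)^2\Big\|^k .$$

By (F4), the first expectation is at most $(4\rho(1+\theta))^k$. For the second, apply Lemma 10 in dimension $\rho$ with $V=\{0\}$ and $B=I$, and integrate the tail. Since $k\le\rho$, the second expectation is at most
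$$\big(m(\rho+1)+C\rho\sqrt m\big)^k\le\big(m\rho(1+\theta)\big)^k .$$
Thus
$$\mathbb E\operatorname{tr}Z^{2k}\le\rho^{2k+2}\big(4m(1+\theta)^2\big)^k.\tag{9}$$

**Step 4: Summing over Lengths.** Combining (7)–(9),
$$\frac1{r^2}\sum_{\mathbf s}\kappa(\mathbf s)^2\le\Big(\frac{\rho^2}r\Big)^{2\ell}\big(4mr^2(1+\theta)^2\big)^k\le\theta^{2\ell}\big(4mr^2(1+\theta)^2\big)^k .$$
There are $\binom{2k-1}\ell$ choices of lengths. Since $\theta\le1/3$,
$$\sum_\ell\binom{2k-1}\ell\theta^{2\ell}\le(1+\theta^2)^{2k}\le(1+\theta)^k .$$
This proves the proposition. ∎

### D.3 Proof of Theorem 4

Extra environments can be ignored, so we may assume that $m=\lfloor(1-\varepsilon)d^2/(4r^2)\rfloor$. Choose $\theta\le1/3$ with $(1-\varepsilon)(1+\theta)^5\le1-\varepsilon/2$.

For small $c$, Proposition 8 applies to all $1\le k\le D/2$, and $N_D\ge(1-2c)d\ge d/(1+\theta)$. Hence $S_k/N_D^{2k}\le(1-\varepsilon/2)^k$. Proposition 7 gives
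$$\mathcal R(f)\ge1-\frac{(1+\theta)r}d\cdot\frac2\varepsilon\ge1-\frac{3r}{\varepsilon d}.\qquad∎$$

## E Proof of Proposition 9

The tensor subtracted in the definition of $T^s$ is orthogonally invariant. So $M$ is equivariant, and we take $V$ to be the coordinate subspace. Write $T^s=W^s-K$, where $W^s$ is the centered product of the two entries and
$$K(a,b;a',b')=(\delta_{aa'}\delta_{bb'}+\delta_{ab'}\delta_{ba'})\,\mathbf 1\{a,b\le r\}.$$
Expanding (2) gives $M=\sum_{j=0}^kM^{(j)}$, where $M^{(j)}$ collects the terms in which exactly $j$ arcs carry $W$. Different arcs use different environments, so $M^{(j)}$ is centered for $j\ge1$.

**Step 1: The Mean.** Every noncrossing pairing has an arc $\{p,p+1\}$. Summing over its inner index gives $\sum_zK(a,z;z,b)=(r+1)P_{ab}$. Removing such arcs one after another shows that each pair $(\pi,\mathbf s)$ contributes $(r+1)^kP$ to $M^{(0)}$. This proves the formula for $\mathbb EM$.

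**Step 2: A Covariance Bound.** Consider two products of $j$ factors $W$, each using distinct environments. They are uncorrelated unless they use the same set of environments. In that case, by (F2), their covariance is a sum over matchings of the letters of one product with those of the other. Each matching sends arcs to arcs, and each matched letter has two possible orientations.

There are $j!\,8^j$ such patterns. Each contributes a number between $0$ and the indicator that the matched indices agree. Let $x$ list the indices at the $4j$ ends of the letters. By Cauchy–Schwarz, for any coefficients $c(x)\ge0$,
$$\mathbb E\Big(\sum_{\mathbf s\text{ distinct}}\sum_xc(x)\prod W\Big)^2\le C_k\,m^j\sum_xc(x)^2.\tag{10}$$

**Step 3: The Leading Noise Term.** Expand $\mathbb E\|M^{(k)}\|_F^2$ over pairs $\pi,\pi'$ and over the patterns of Step 2. Each pattern contributes at most $m^k$ times the number of consistent index vectors $(z,z')$ with $z_0=z'_0$ and $z_{2k}=z'_{2k}$. The vector $z$ determines $z'$. Non-injective vectors $z$ therefore contribute at most $C_km^kd^{2k}$ in total.

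If $z$ is injective, then $z'$ is a walk from $z_0$ that uses each edge of the simple path $z$ exactly once. This forces $z'=z$, with each letter matched to the letter in the same position and with the same orientation. Hence $\pi'=\pi$, and
$$\mathbb E\|M^{(k)}\|_F^2\le(\mathrm{Cat}_k+C_k/d)\,m^kd^{2k+1}.\tag{11}$$

**Step 4: The Remaining Terms.** Let $j<k$. Fix $\pi$, the $j$ arcs that carry $W$, and one of the two terms in each factor $K$. There are at most $C_k$ such choices. The chosen Kronecker deltas partition the positions $0,\dots,2k$ into classes.

Letter $p$ has one end at position $p-1$ and one at position $p$. Add an outer end at each of the positions $0$ and $2k$, so that every position has two ends. Call an end *open* if it is outer or belongs to a $W$-letter. There are $4j+2$ open ends. Call a class *exposed* if it contains an open end, and *hidden* otherwise.

1. *At most $2j+1$ classes are exposed.* The ends of $K$-letters are matched in pairs within classes. So each class contains an even number of open ends.
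2. *At most $k-j$ classes are hidden.* Form the graph on the classes with one edge for each $K$-arc. Walking left from a position in a hidden class, we reach an exposed class through $K$-letters. Thus every component contains an exposed class, and the number of hidden classes is at most the number of edges.
3. *Every hidden class, and at least one exposed class, has its index restricted to $[r]$.* This holds for every class met by a $K$-letter. The left end of the first $K$-letter lies in an exposed class.

Sum over the indices of the hidden classes. In entry $(a,b)$, this leaves coefficients $0\le c_{ab}(x)\le r^{k-j}$. They are nonzero for at most $rd^{2j}$ triples $(a,b,x)$. Choosing the environments of the $K$-arcs gives a factor $(m-j)_{k-j}\le m^{k-j}$. By (10),
$$\mathbb E\|M^{(j)}\|_F^2\le C_k\,m^{2k-j}r^{2(k-j)+1}d^{2j}=C_k\,\lambda^{k-j}\,\frac rd\,m^kd^{2k+1}.$$
Together with (11), $\lambda\le1$ and Minkowski's inequality, this proves the second claim.

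**Step 5: Fluctuations of the Signal.** Consider $\operatorname{tr}(PM^{(j)})$ for $1\le j\le k$. Positions $0$ and $2k$ are now identified and restricted to $[r]$, and there are no outer ends. The argument of Step 4 gives at most $2j$ exposed classes and at most $k-j$ hidden classes.

Some exposed class is restricted to $[r]$. If $j=k$, take the class of position $0$. Otherwise, take a class in which a $K$-letter meets a $W$-letter. By (10),
$$\operatorname{Var}\operatorname{tr}(PM^{(j)})\le C_k\,m^{2k-j}r^{2(k-j)+1}d^{2j-1}=C_k\,\lambda^{-j}m^{2k}r^{2k+1}/d .$$
Since $\lambda\ge1/4$, the third claim follows. ∎

## F Proof of Theorem 5

We condition on $V$ throughout.

### F.1 One Refinement Step

The matrix $G_s$ is the sum of the independent centered matrices $Y_s$ and $PG_sP$. By (1), for every fixed symmetric $B$,
$$\mathbb ER(B)=\operatorname{tr}(PB)\,P+PBP.\tag{12}$$

**Lemma 12.** *Let $B\succeq0$, $\gamma=\operatorname{tr}(PB)>0$ and $E=R(B)-\mathbb ER(B)$. If $\|E\|\le\gamma/3$, then the refinement $P_+$ of $B$ satisfies*
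$$\operatorname{tr}(PP_+)\ge\frac{3r}4,\qquad\|P_+-P\|_F^2\le\frac{18}{\gamma^2}\|QEP\|_F^2 .$$

*Proof.* Let $U$ hold the top $r$ orthonormal eigenvectors of $R(B)$, and let $\Lambda$ be the diagonal matrix of their eigenvalues. The matrix (12) has range $V$ and dominates $\gamma P$. Hence $\Lambda\succeq(2\gamma/3)I$, and
$$QU\Lambda=QEU=(QEP)U+(QEQ)QU .$$
The first equality gives $\|QU\|\le1/2$. The second gives
$$\frac{2\gamma}3\|QU\|_F\le\|QEP\|_F+\frac\gamma3\|QU\|_F .$$
To conclude, use $\operatorname{tr}(PP_+)=r-\|QU\|_F^2$ and $\|P_+-P\|_F^2=2\|QU\|_F^2$. ∎

### F.2 Analysis of the Algorithm

We choose $k$ in Step 2 as a function of $\varepsilon$ and $\eta$. We then take $c$ small in terms of $k$, $\varepsilon$ and $\eta$. Note that $d\ge d/r\ge1/c$. For small $c$,
$$m_1+2m_2\le m,\qquad m_2\ge\frac{\varepsilon d^2}{64r^2},\qquad\frac{1+\varepsilon/2}4\le\lambda_1:=\frac{m_1r^2}{d^2}\le1 .$$
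In particular, there are enough environments for all the batches.

**Step 1: Correlation of the Clipped Statistic.** Apply Proposition 9 with the inequalities of Chebyshev and Markov. With probability at least $1-\eta/2-C_k/d$,
$$\operatorname{tr}(PM)\ge\frac12\mathrm{Cat}_k\,m_1^kr^{k+1},\qquad\|M\|_F^2\le\frac4\eta\,\mathrm{Cat}_k\,m_1^kd^{2k+1}.$$
On this event,
$$\operatorname{tr}(PB_0)\ge\frac r4\sqrt{\eta\,\mathrm{Cat}_k\lambda_1^k}.$$

Removing the negative part of $B_0$ can only increase this trace. For $t>0$ we have $(\beta-t)_+\le\beta^2/(4t)$. Since $\|B_0\|_F^2=d$, clipping at $t=d/r$ lowers the trace by at most $r/4$. Thus $B\succeq0$, $\|B\|_F\le\sqrt d$, $\|B\|\le d/r$, and
$$\operatorname{tr}(PB)\ge\frac r4\Big(\sqrt{\eta\,\mathrm{Cat}_k\lambda_1^k}-1\Big).\tag{13}$$

**Step 2: The Initial Subspace.** The next batch is independent of $B$. By Lemma 10 with $t=d$, except with probability $2e^{-d}$,
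$$\|R(B)-\mathbb ER(B)\|\le C\Big(\frac d{\sqrt{m_2}}+\frac{d^2}{m_2r}\Big)\le\frac{C_2\,r}\varepsilon .$$
On the other hand, $\binom{2k}k\ge4^k/(2k+1)$, so
$$\mathrm{Cat}_k\lambda_1^k\ge\frac{(1+\varepsilon/2)^k}{(k+1)(2k+1)} .$$
The right side tends to infinity with $k$. Choose $k=k(\varepsilon,\eta)$ so that the right side of (13) is at least $3C_2r/\varepsilon$. By Lemma 12, the resulting projector $P_0$ satisfies $\operatorname{tr}(PP_0)\ge3r/4$.

**Step 3: Geometric Decrease of the Error.** Condition on a rank-$r$ projector $P_t$ with $\operatorname{tr}(PP_t)\ge3r/4$. For the next batch, let $E=R(P_t)-\mathbb ER(P_t)$. By Lemma 10, except with probability $2e^{-d}$,
$$\|E\|\le C\Big(\sqrt{\frac{dr}{m_3}}+\frac d{m_3}\Big)\le\frac r4 ,$$
provided that $C_1$ is large. On this event Lemma 12 applies. It gives $\operatorname{tr}(PP_{t+1})\ge3r/4$ and
$$\|P_{t+1}-P\|_F^2\le\frac{32}{r^2}\|QEP\|_F^2 .$$

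The exact constraint $PY_sP=0$ implies $QR(P)P=0$. Since $R$ is linear, (12) then gives $QEP=QR(P_t-P)P$. This is a centered $(d-r)\times r$ block. By the variance bound in Lemma 10,
$$\mathbb E\|QEP\|_F^2\le\frac{8dr}{m_3}\|P_t-P\|_F^2 .$$
Taking also $C_1\ge1024$, we obtain
$$\mathbb E\Big[\|P_{t+1}-P\|_F^2\,\mathbf 1\{\|E\|\le r/4\}\ \Big|\ P_t\Big]\le\frac14\|P_t-P\|_F^2.\tag{14}$$

**Step 4: Collecting the Probabilities.** The number of rounds is $n=\lfloor m_2/m_3\rfloor$. It satisfies $\varepsilon d/(Cr)\le n\le d$. Let $\Omega$ be the event that Steps 1 and 2 succeed and that $\|E\|\le r/4$ in every round. Iterating (14) gives
$$\mathbb E\big[\|P_n-P\|_F^2\,\mathbf 1_\Omega\big]\le2r\,4^{-n}.$$
By Markov's inequality and a union bound,
$$\mathbb P\big(\|P_n-P\|_F^2>2^{-n}r\big)\le\frac\eta2+\frac{C_k}d+2(d+1)e^{-d}+2^{1-n}.$$
For small $c$, the right side is at most $\eta$, and $2^{-n}\le e^{-cd/r}$. The output $\widehat P=P_n$ therefore satisfies the theorem. ∎
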